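# Learning the Weights in Weighted Singular Value Thresholding: Approximation and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted singular value thresholding (WSVT) estimates the low-rank background of a video after assigning a weight to each frame, and the weights are chosen heuristically. We ask whether the weights and the background can be optimized together. When each weight carries a price, this is nuclear norm minimization with a robust, usually nonconvex, loss on the columns. We give a polynomial-time algorithm that comes within a factor 5/4 of the global optimum on every data matrix, even if pixels are weighted as well as frames. We also classify the losses that arise in this way. Convex losses and the loss that counts discarded frames are solvable to any accuracy, and every other loss is NP-hard to approximate within some constant factor. In particular, the $\ell_{2,0}$ problem is tractable while its $\ell_{2,p}$ surrogates, $0<p<1$, are not, unless P = NP.

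## 1. Introduction

Principal component analysis (PCA) approximates a matrix $X\in\mathbb R^{m\times n}$ by one of low rank. Replacing the rank with the nuclear norm gives the singular value thresholding (SVT) problem of Cai et al. (2010),
$$\min_B\ \tfrac12\|X-B\|_F^2+\tau\|B\|_*. \tag{1}$$
Its solution is sensitive to outliers, and robust PCA (Candès et al., 2011) therefore uses the $\ell_1$ loss. Dutta, Gong, Li and Shah (2017) kept a quadratic loss and inserted a weight matrix:
$$\min_B\ \tfrac12\|(X-B)W\|_F^2+\tau\|B\|_*. \tag{2}$$
In their application, the columns $x_j$ of $X$ are video frames and the rows are pixels. The matrix $W=\operatorname{diag}(w_j)$ is diagonal, with a large weight on the frames that look clean after a pilot run. They leave the adaptive choice of $W$ to future research.

We ask whether one can optimize over $W$ and $B$ together, with a global guarantee. A small weight must carry a price, since otherwise $W=0$ is best. Write $v_j=w_j^{-2}\in[0,\infty]$, and let $c_j(v_j)\ge0$ be its price. Adding the prices to (2) and minimizing over the weights gives
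$$\min_B\ \tau\|B\|_*+\sum_{j=1}^n\rho_j(\|x_j-b_j\|),\qquad \rho_j(r)=\min_v\Big\{\frac{r^2}{2v}+c_j(v)\Big\}. \tag{3}$$
Here $r^2/(2v)$ means $0$ if $r=0$ or $v=\infty$, and $\infty$ if $v=0<r$.

This correspondence between priced weights and robust losses is classical (Black and Rangarajan, 1996). We call $\rho:[0,\infty)\to[0,\infty)$ a *reweighting loss* if $\rho(0)=0$ and $\phi(y)=\rho(\sqrt y)$ is concave. Up to additive constants, these are the finite losses in (3). They include the truncated quadratic, Tukey and Cauchy losses, $r^p$ for $0<p\le2$, and the counting loss $\mathbf 1_{r>0}$.

The choice $\rho(r)=r$ gives Outlier Pursuit (Xu et al., 2012), which is convex. For nonconvex losses, the analyses known to us give local convergence (for example Mateos and Giannakis, 2012; Lu et al., 2015) or require assumptions on the data. Worst-case approximation has been studied under a rank constraint instead of a nuclear norm penalty (Clarkson and Woodruff, 2015; Bhaskara and Kumar, 2018). With a rank constraint and a budget of outliers, Bhaskara and Kumar rule out every multiplicative guarantee, under the small set expansion conjecture, unless the constraints are relaxed. We know of no earlier constant-factor guarantee for the nonconvex problem (3), and of no classification of its complexity.

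Our method is closest to two results on submodularity. Audenaert et al. (2010) and Friedland and Gaubert (2013) proved a general inequality which implies that the nuclear norm of a set of columns is a submodular set function. Tractability of the counting loss on frames alone follows directly from their theorem. Parvaresh and Etkin (2014) proved submodularity of the log-determinant cut function of a relay network, and we use their idea to treat rows and columns together.

For finite weights the optimal value of (2) need not be submodular, and this failure drives our hardness proof. Our main observation is that the value is nevertheless always within a factor 5/4 of an explicit submodular function, which takes one singular value decomposition (SVD) to evaluate.

Section 2 presents the algorithm, and Section 3 states the results. Section 4 applies them to particular losses. The proofs are in Appendix A.

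## 2. Solving the joint problem

We allow unreliable pixels as well as unreliable frames. Frame $j$ has a *menu*: a finite nonempty set of values $v_j\in[0,\infty]$ with prices $c_j(v_j)\ge0$. The menu defines $\rho_j$ as in (3). Likewise, pixel $i$ has a menu of values $u_i$, with prices $\bar c_i(u_i)$ and loss $\bar\rho_i$. The problem is
$$\min_{B+E+F=X}\ J(B,E,F):=\tau\|B\|_*+\sum_j\rho_j(\|E_{:j}\|)+\sum_i\bar\rho_i(\|F_{i:}\|). \tag{4}$$
If each pixel has only the value $u_i=0$, at price zero, then $F=0$ and we recover (3).

Let $c(v,u)$ be the total price. Then $\min J=\min_{v,u}\{V(v,u)+c(v,u)\}$, where
$$V(v,u)=\min_{B+E+F=X}\ \tau\|B\|_*+\sum_j\frac{\|E_{:j}\|^2}{2v_j}+\sum_i\frac{\|F_{i:}\|^2}{2u_i}. \tag{5}$$
In particular, $V(v,0)$ is the optimal value of (2). We replace $V$ by
$$\Phi(v,u)=\tau\left(\left\|\begin{pmatrix}X&A_u\\A_v&0\end{pmatrix}\right\|_*-\operatorname{tr}A_u-\operatorname{tr}A_v\right), \tag{6}$$
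where $A_u=\tau\operatorname{diag}(u)$ and $A_v=\tau\operatorname{diag}(v)$. Rows and columns of $X$ with an infinite parameter are deleted before (6) is formed. For a $1\times1$ matrix, $V$ is the Huber function and $\Phi$ is the familiar pseudo-Huber function.

> **Algorithm 1: WSVT with learned weights**
>
> **Input:** $X$, $\tau>0$, the menus, $s\in(0,1]$ and $\varepsilon>0$.
>
> 1. Define $\Psi(v,u)=\frac{1+s^2}{2s}\,\Phi\big(\frac v{2s},\frac u{2s}\big)+c(v,u)$.
> 2. By submodular minimization, find $(\hat v,\hat u)$ minimizing $\Psi$ over the menus to within $\varepsilon/2$.
> 3. Solve the convex problem (5) at $(\hat v,\hat u)$ to within $\varepsilon/2$.
>
> **Output:** the resulting decomposition $(\hat B,\hat E,\hat F)$.

## 3. Approximation analysis

Order the parameters by $(v,u)\preceq(v',u')$ if $v\le v'$ and $u\ge u'$ coordinatewise. A function $G$ on this lattice is *submodular* if $G(a\wedge b)+G(a\vee b)\le G(a)+G(b)$ for all $a,b$.

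**Theorem 1.** *For every $X$ and $\tau>0$, the following hold on $[0,\infty]^n\times[0,\infty]^m$.*

*(i) For $0<s\le1$,*
$$\frac{2s}{1+s^2}\,V(2sv,2su)\le\Phi(v,u)\le V(v,u).$$
*In particular, $\frac45V\le\Phi\le V$.*

*(ii) $\Phi$ is submodular.*

**Theorem 2.** *On rational input, Algorithm 1 runs in time polynomial in the input length and $\log(1/\varepsilon)$. Its output satisfies*
$$J(\hat B,\hat E,\hat F)\le\varepsilon+\min_{B+E+F=X}J\Big(\frac{1+s^2}{2s}B,\ \sqrt{1+s^2}\,E,\ \sqrt{1+s^2}\,F\Big).$$
*For $s=1/2$, the right side is at most $\frac54\min J+\varepsilon$.*

Write $\mathrm{OPT}_\rho(X)$ for the value of (3) when every frame has the same loss $\rho$.

**Corollary 3.**

*(i) Let $\gamma_j,\bar\gamma_i\ge0$. The problem of choosing a set $R$ of rows and a set $S$ of columns to minimize*
$$\tau\|X_{R,S}\|_*+\sum_{i\notin R}\bar\gamma_i+\sum_{j\notin S}\gamma_j$$
*is solvable to within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

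*(ii) Let $\rho$ be a fixed reweighting loss that can be evaluated in polynomial time and satisfies $\rho(r)=O(r^p)$ as $r\to0$ for some $p>0$. For every $\eta>0$, a solution of (3) with value at most $(5/4+\eta)\mathrm{OPT}_\rho(X)$ can be found in polynomial time. For $\rho(r)=r^p$, the factor $2^{p/2}+\eta$ is also attainable.*

For convex $\rho$, problem (3) is a convex program. The next theorem shows that the counting loss is the only other tractable case.

**Theorem 4.** *Let $\rho$ be a reweighting loss that is neither convex nor a multiple of $\mathbf 1_{r>0}$. There are a positive integer $\tau$ and a constant $\varepsilon_\rho>0$ such that approximating $\mathrm{OPT}_\rho(X)$ within a factor $1+\varepsilon_\rho$, for rational $X$, is NP-hard.*

## 4. Consequences for background estimation

The results below concern the objective value. We report no numerical experiments.

### 4.1 Particular losses

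Dutta et al. use two weights, $\lambda>1$ and $1$. Charging $\gamma>0$ for the smaller one gives the first row of the table. Arbitrarily small errors are omitted from the factors.

| Loss $\rho(r)$ | Factor in polynomial time | Some factor $>1$ is NP-hard |
|---|---|---|
| $\min\{\lambda^2r^2/2,\ r^2/2+\gamma\}$ | $5/4$ | yes |
| Truncated quadratic, Tukey, Cauchy, $\min\{r,1\}$ | $5/4$ | yes |
| $r^p$, $0<p<1$ | $\min\{5/4,2^{p/2}\}$ | yes |
| Huber, or $r^p$ with $1\le p\le2$ | $1$ | no, unless P = NP |
| $\mathbf 1_{r>0}$ | $1$ | no, unless P = NP |

### 4.2 Comparison with alternating minimization

Alternating between $B$ and $W$ from an SVT pilot has no constant-factor guarantee. Let $X=(x)$ with $x>1$, let $\tau=1$, and offer $v=1$ at price $0$ and $v=\infty$ at price $1$. The pilot leaves a residual of $1$, so the weight never changes. The resulting value is $x-1/2$, while the optimum is at most $1$.

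### 4.3 Sharpness of the analysis

Let $X=(4)$ and $\tau=1$. Then $V(3,0)=5/2$ and $\Phi(3,0)=2$, so the constant $4/5$ in Theorem 1 is sharp. Now offer $v=0$ at price $0$ and $v=3$ at a price just below $5/2$. Algorithm 1 with $s=1/2$ returns a value just below $5$, while the optimum is $4$.

## 5. Conclusion and Future Research

The weights in WSVT can be learned together with the background at a loss of at most 25% in the objective, with no assumption on the data. Unless P = NP, some constant loss is unavoidable except for convex losses and the counting loss.

We have not determined the best possible factor, which lies between $1+\varepsilon_\rho$ and $5/4$ for the hard losses in the table. General submodular minimization is also slow at the scale of long videos, so a method that exploits the form of (6) would be useful.

## Appendix A.

We write $\|\cdot\|_2$ for the spectral norm, and $D+v$ for $D+vI$. Reweighting losses are nondecreasing, and setting a column to zero does not increase the nuclear norm. Hence any candidate in (3) can be modified, at no cost, so that
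$$\|x_j-b_j\|\le\|x_j\|\quad\text{for all }j. \tag{7}$$

### A.1 The approximation guarantee

We first express $\Phi$ as an integral of log-determinants.

**Lemma 5.** *Let $\tau=1$. For $t>0$, let $P$ and $Q$ be diagonal with entries $p_i=t/(t^2+u_i^2)$ and $q_j=t/(t^2+v_j^2)$. Then*
$$\Phi(v,u)=\frac1\pi\int_0^\infty\log\det(I+PXQX^T)\,dt.$$

**Proof.** An infinite parameter gives $p_i=0$ or $q_j=0$, which removes that row or column from the determinant. So assume that all parameters are finite, and let $K$ be the block matrix in (6). Taking a Schur complement,
$$\begin{aligned}\det(t^2+KK^T)&=\det(t^2+A_v^2)\det(t^2+A_u^2+tXQX^T)\\&=\det(t^2+A_v^2)\det(t^2+A_u^2)\det(I+PXQX^T).\end{aligned}$$
Now apply $\int_0^\infty\log(1+\sigma^2/t^2)\,dt=\pi\sigma$ to the singular values of $K$, $A_u$ and $A_v$. ∎

**Proof of Theorem 1.** Dividing by $\tau$ and rescaling $(v,u)$, we may assume $\tau=1$.

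(i) A row or column with an infinite parameter can be absorbed into $F$ or $E$ for free, and passing to a submatrix increases no term of (5). Thus $V$, like $\Phi$, is unchanged when such rows and columns are deleted. Assume from now on that $v$ and $u$ are finite.

If $X=B+E+F$, then
$$K=\begin{pmatrix}B&0\\0&0\end{pmatrix}+\begin{pmatrix}E&0\\A_v&0\end{pmatrix}+\begin{pmatrix}F&A_u\\0&0\end{pmatrix}.$$
Bound the nuclear norm of the second matrix by the sum of its column norms, and that of the third by the sum of its row norms. Since $\sqrt{r^2+a^2}\le a+r^2/(2a)$, we obtain $\Phi\le V$.

For the lower bound, write $\|B\|_*=\max_{\|Y\|_2\le1}\langle B,Y\rangle$ in (5). The minimax theorem gives
$$V(v,u)=\max_{\|Y\|_2\le1}\ \langle X,Y\rangle-\tfrac12\operatorname{tr}(A_vY^TY)-\tfrac12\operatorname{tr}(A_uYY^T). \tag{8}$$
Put $\theta=2s/(1+s^2)$. For $\|Y\|_2\le1$, the Halmos dilation
$$O=\begin{pmatrix}\theta Y&(I-\theta^2YY^T)^{1/2}\\(I-\theta^2Y^TY)^{1/2}&-\theta Y^T\end{pmatrix}$$
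is orthogonal. Since $\sqrt{1-\theta^2}=1-\theta s$, concavity gives $\sqrt{1-\theta^2z}\ge1-\theta sz$ for $0\le z\le1$. Therefore
$$\begin{aligned}\Phi(v,u)&\ge\langle K,O\rangle-\operatorname{tr}A_u-\operatorname{tr}A_v\\&\ge\theta\big[\langle X,Y\rangle-s\operatorname{tr}(A_vY^TY)-s\operatorname{tr}(A_uYY^T)\big].\end{aligned}$$
By (8), the maximum of the last expression is $\theta V(2sv,2su)$.

(ii) Let $\ell(p,q)=\log\det(I+PXQX^T)$. For positive $p$ and $q$,
$$\frac{\partial\ell}{\partial q_j}=x_j^T(P^{-1}+XQX^T)^{-1}x_j.$$
This is nonincreasing in every $q_k$ and nondecreasing in every $p_i$. By transposition, $\partial\ell/\partial p_i$ is nonincreasing in every $p_k$. So all mixed second derivatives in the variables $(q,-p)$ are nonpositive, and $\ell$ is submodular in these variables. By continuity, this extends to $p,q\ge0$.

The change from $(v,u)$ to $(q,-p)$ acts coordinatewise and reverses the lattice order, so it preserves submodularity. Lemma 5 completes the proof. ∎

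**Proof of Theorem 2.** With $\theta$ as above, Theorem 1(i) gives
$$V(v,u)+c(v,u)\le\Psi(v,u)\le\theta^{-1}V\Big(\frac v{2s},\frac u{2s}\Big)+c(v,u).$$
By the left inequality, the output has value at most $\min\Psi+\varepsilon$. On the right, the nuclear norm is multiplied by $\theta^{-1}$ and the quadratic terms by $2s/\theta=1+s^2$. Minimizing over the menus gives the stated bound. Prices are nonnegative, so each loss satisfies $\rho(ar)\le a^2\rho(r)$ for $a\ge1$. This gives the factor $5/4$ at $s=1/2$.

For the running time, we use the following theorem. A rational submodular function on the down-closed subsets of a finite poset, given by a value oracle, can be minimized in oracle-polynomial time (Grötschel et al., 1988, Chapter 10; Schrijver, 2000).

The product of the menus is such a lattice, with a disjoint union of chains as the poset. Let $N$ be the size of this poset. The function $\Psi$ is submodular because the prices are separable, and its values can be computed to any precision in polynomial time. To make it rational, encode $(v,u)$ by its down-closed set $S$ and subtract $\delta|S|^2$. This creates slack at least $2\delta$ in the submodular inequality for each incomparable pair. Rounding every value to within $\delta/2$, by a fixed procedure, therefore preserves submodularity. The choice $\delta=\varepsilon/(2N^2+2)$ gives the accuracy required in Step 2.

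In Step 3, delete the rows and columns with infinite parameter. Eliminating $E$ and $F$ leaves
$$\tau\|B\|_*+\sum_{i,j}\frac{(X_{ij}-B_{ij})^2}{2(u_i+v_j)}.$$
Entries with $u_i+v_j=0$ are fixed. In the other entries this is a finite convex function, with a minimizer satisfying $\|B\|_F\le\|X\|_*$, so the ellipsoid method applies. Finally, split each residual entry between $E$ and $F$ in the ratio $v_j:u_i$. ∎

**Proof of Corollary 3.** (i) Offer each row and column the value $0$ at price $0$ and the value $\infty$ at its given price. These losses are invariant under scaling of the residual. Apply Theorem 2 with $s=1$.

(ii) Assume $X\ne0$ and $\rho\not\equiv0$, and put $R=\max_j\|x_j\|$. The longest frame shows that
$$\mathrm{OPT}_\rho(X)\ge\omega:=\min\{\tau R/2,\rho(R/2)\}.$$
Interpolate $\phi$ linearly at $0$ and at the points $R^2(1+\eta)^{-k}$, $k=0,1,\dots$, stopping once $\phi\le\eta\omega/n$. Extend the interpolant by a constant beyond $R^2$. There are polynomially many nodes, because $\rho(r)=O(r^p)$ near $0$ and $\rho(r)\ge\rho(1)\min\{r^2,1\}$.

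The interpolant $\tilde\phi$ is a minimum of affine functions with nonnegative coefficients, so it comes from a menu. Moreover, $\tilde\phi\le\phi$ everywhere, and $\phi\le(1+\eta)\tilde\phi+\eta\omega/n$ on $[0,R^2]$. Rounding the coefficients down to rationals adds an arbitrarily small error on this interval. Run Algorithm 1 with $s=1/2$ and $\varepsilon\le\eta\omega$, enforce (7), and rescale $\eta$. For $\rho(r)=r^p$, the choice $s=1$ gives the second factor. ∎

### A.2 Hardness

Fix $\rho$ as in Theorem 4. Put $c(0)=0$ and $c(v)=\sup_r\{\rho(r)-r^2/(2v)\}$ for $v>0$. Then $c:[0,\infty]\to[0,\infty]$ is lower semicontinuous. Taking supergradients of $\phi$ shows that $\rho(r)=\min_v\{r^2/(2v)+c(v)\}$.

Since $\phi$ is not constant on $(0,\infty)$, we can fix $\beta>0$ and $v_0\in(0,\infty)$ with $\phi'(\beta^2)=1/(2v_0)$. We temporarily allow *plain frames*, whose loss is $r^2/(2v_0)$ instead of $\rho$.

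We need three lemmas. The first finds a frame with exactly two optimal weights. The second computes the interaction of such frames along the edges of a graph. The third removes the plain frames.

Define
$$f(\lambda)=\begin{cases}\lambda/(2v_0),&\lambda\le v_0^2,\\ \sqrt\lambda-v_0/2,&\lambda\ge v_0^2.\end{cases}$$
Given $d_1>0$ and $d_2\ge0$, put $\lambda_k=(d_k+v_0)^2$ if $d_k>0$, and $\lambda_k=0$ otherwise. Then $f$ is analytic near $\lambda_k$, and $f'(\lambda_k)=1/(2(d_k+v_0))$. Set
$$L_{kl}=\frac{f'(\lambda_k)-f'(\lambda_l)}{\lambda_k-\lambda_l},\qquad m_{kl}(v)=\frac{(d_k+v_0)(d_l+v_0)}{(d_k+v)(d_l+v)},$$
with $L_{kl}=f''(\lambda_k)$ when $\lambda_k=\lambda_l$.

**Lemma 6.** *There are $d_1>0$, $d_2\ge0$ and $\alpha_0,\alpha_1,\alpha_2>0$ such that*
$$g(v)=c(v)+\frac{\alpha_0^2+3\alpha_1^2}{2(d_1+v)}+\frac{3\alpha_2^2}{2(d_2+v)}$$
*has exactly two minimizers $v_-<v_+$ in $[0,\infty]$, and*
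$$\chi:=\sum_{k,l=1}^2L_{kl}\,\zeta_k\zeta_l\,\Delta_{kl}^2>0,$$
*where $\zeta=(\alpha_1^2,-\alpha_2^2)$ and $\Delta_{kl}=m_{kl}(v_-)-m_{kl}(v_+)$.*

**Proof.** Put $\xi=\big(\sqrt{\alpha_0^2+3\alpha_1^2},\sqrt3\,\alpha_2\big)$. For $e\in\mathbb R^2$, consider
$$c(v)+\frac{\|e\|^2}{2v}+\sum_k\frac{(\xi_k-e_k)^2}{2d_k}.$$
Minimizing over $e$ gives $g(v)$. When this is finite, it is attained only at $e_k=\xi_kv/(d_k+v)$, which is injective in $v$. Minimizing over $v$ instead gives
$$h(e)=\rho(\|e\|)+\sum_k\frac{(\xi_k-e_k)^2}{2d_k}.$$
Hence the minimizers of $g$ and $h$ are in bijection.

*Case 1: $\rho$ is not convex on $(0,\infty)$.* Take $d_2=0$, which forces $e_2=\xi_2$. Fix $\xi_2>0$ so small that the continuous function $\varrho(a)=\phi(a^2+\xi_2^2)$ on $\mathbb R$ is not convex. For every large $d_1$, the function $\varrho(a)+a^2/(2d_1)$ is nonconvex and superlinear, so some supporting line touches it at least twice. Equivalently, $h$ has at least two minimizers for some $\xi_1$. For $\xi_1=0$ the minimizer is unique, so by symmetry we may take $\xi_1>0$.

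Three minimizers can occur for only countably many $d_1$. Indeed, they give an affine function $\ell$ on $\mathbb R^2$, with second coefficient $-1/(2d_1)$, such that $\ell(a,a^2)\le\varrho(a)$ for all $a$, with equality at three points of the parabola. On the triangle spanned by these points, $\ell$ dominates every other affine function obeying the same inequality. If two such triangles have overlapping interiors, their affine functions therefore coincide. Different values of $d_1$ thus give triangles with disjoint interiors, and there are only countably many of these.

Fix a large $d_1$ outside this countable set. We have $L_{22}=0$, $L_{12}<0$ and $\Delta_{12}>0$, so
$$\chi=L_{11}\Delta_{11}^2\alpha_1^4+2|L_{12}|\Delta_{12}^2\alpha_1^2\alpha_2^2.$$
This is positive if we take $\alpha_1$ small and adjust $\alpha_0$ to keep $\xi_1$ fixed.

*Case 2: $\rho$ is convex on $(0,\infty)$.* Then $\rho=\gamma\mathbf 1_{r>0}+\rho_c$, where $\gamma>0$ and $\rho_c$ is continuous, convex, nondecreasing and nonconstant. Take
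$$(d_1,d_2)=(T,4T),\qquad \alpha_0=\alpha_1,\qquad \alpha_2^2=32\alpha_1^2.$$
Let $h_c$ be $h$ with $\rho_c$ in place of $\rho$. The gap $h_c(0)-\min h_c$ is continuous in $\alpha_1$ and vanishes at $\alpha_1=0$. It is unbounded: use $\rho_c(r)=O(1+r^2)$ and take $e$ to be a small fixed multiple of $\xi$. Choose $\alpha_1$ so that the gap equals $\gamma$. Then $h$ has exactly two minimizers, namely $0$ and the minimizer $e_+$ of $h_c$. In particular, $v_-=0$.

Strong convexity of $h_c$ gives $\|e_+\|^2\le y:=8\gamma T$. Since $1/(2v_+)$ is a supergradient of $\phi$ at $\|e_+\|^2$,
$$\frac1{2v_+}\ge\frac{\phi(4y)-\phi(y)}{3y}=\frac{\rho(2\sqrt y)-\rho(\sqrt y)}{3y}.$$
The slope of $\rho$ is eventually bounded below by a positive constant, so $v_+=O(\sqrt T)$. Consequently, as $T\to\infty$,
$$L_{kl}\sim-\frac1{2d_kd_l(d_k+d_l)},\qquad \Delta_{kl}\sim\frac{v_+(d_k+d_l)}{d_kd_l}.$$
Substituting $\zeta=\alpha_1^2(1,-32)$ gives
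$$\chi\sim-v_+^2\Big(\sum_k\frac{\zeta_k}{d_k^3}\Big)\Big(\sum_k\frac{\zeta_k}{d_k^2}\Big)=\frac{v_+^2\alpha_1^4}{2T^5}.$$
Thus $\chi>0$ for large $T$. ∎

Fix these parameters. If $d_2>0$, put $v_*=0$. Otherwise, fix $v_*>0$ so small that $3\alpha_2^2/(2v_*)>1+\min g$, which forces $v_*<v_-$.

Given a simple cubic graph on $\nu$ vertices, we build an instance as follows. Put $t=\tau^{-2}$, and let $\mu$ be a real constant to be chosen later.

- Each vertex has one pixel of type 1. Each edge has one pixel of type 1 and one of type 2.
- Let $D$ and $\Lambda$ be diagonal, with entries $d_k$ and $\lambda_k$ at pixels of type $k$. The columns of $\tau\Lambda^{1/2}$ are plain frames.
- Vertex $j$ has a frame $x_j$ with loss $\rho$. Its entry at its own pixel is $\sqrt{\alpha_0^2+t\mu}$. Its entries at the two pixels of each incident edge are $(\alpha_1,\pm\alpha_2)$, with opposite signs at the two ends of the edge. All other entries are zero.

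Let $V(v)$ be the WSVT value when the vertex frames have parameters $v_j$ and the plain frames have parameter $v_0$.

**Lemma 7.** *There is a continuous function $\psi$ on $[v_*,\infty]$, independent of $\mu$, such that as $t\to0$,*
$$V(v)=\tau^2\operatorname{tr}f(\Lambda)+\sum_jg_0(v_j)+t\sum_{\text{edges }jj'}Q(v_j,v_{j'})+O(t^2\nu),$$
*uniformly over all graphs and all $v\in[v_*,\infty]^\nu$. Here $g_0$ is $g$ without the term $c$, and*
$$Q(a,b)=\sum_{k,l}L_{kl}\zeta_k\zeta_l\,m_{kl}(a)m_{kl}(b)+\psi(a)+\psi(b)+\frac\mu6\Big(\frac1{d_1+a}+\frac1{d_1+b}\Big).$$

**Proof.** It suffices to treat finite $v_j$ and pass to the limit. We compare the instance with an unweighted one, which SVT solves exactly. For every frame, put
$$y_j=(D+v_j)^{-1}x_j,\qquad \tilde x_j=(D+v_0)y_j.$$
Plain frames are unchanged, and vertex frames satisfy $(1+v_j)\|y_j\|=O(1)$. We have
$$\Gamma:=t\tilde X\tilde X^T=\Lambda+tH,\qquad H=\sum_{\text{vertices }j}\tilde x_j\tilde x_j^T.$$
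Each vertex frame has seven nonzero entries and each pixel meets at most two vertex frames, so $\|H\|_2=O(1)$.

Put $\hat D=(\Gamma^{1/2}-v_0)_+$ and $\hat Y=(\hat D+v_0)^{-1}\tilde X$. Diagonalizing $\Gamma$ gives
$$\|\hat Y\|_2\le\tau,\qquad \hat D(\tau^2-\hat Y\hat Y^T)=0,\qquad \langle\tilde X,\hat Y\rangle-\tfrac{v_0}2\|\hat Y\|_F^2=\tau^2\operatorname{tr}f(\Gamma). \tag{9}$$
Apply Cauchy's integral formula on fixed small circles around $\lambda_1$ and $\lambda_2$, and expand the resolvent in a Neumann series. With constants independent of the graph, this gives $\|\hat D-D\|_2=O(t)$ and the Daleckii–Krein expansion (see Bhatia, 1997, Chapter V)
$$\operatorname{tr}f(\Gamma)=\operatorname{tr}f(\Lambda)+t\operatorname{tr}(f'(\Lambda)H)+\frac{t^2}2\sum_{i,i'}L_{k(i)k(i')}H_{ii'}^2+O(t^3\nu), \tag{10}$$
where $k(i)$ is the type of pixel $i$. It also follows that
$$\|\hat y_j-y_j\|=\|(\hat D+v_0)^{-1}(D-\hat D)y_j\|=O(t)\|y_j\|.$$

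With sums over all frames, we have
$$\sum_j\Big(\langle x_j,\hat y_j\rangle-\frac{v_j}2\|\hat y_j\|^2\Big)\le V(v)\le\frac{\tau^2}2\operatorname{tr}\hat D+\frac12\sum_jx_j^T(\hat D+v_j)^{-1}x_j. \tag{11}$$
The left inequality is weak duality. For the right one, take $B=\hat DZ$ with $z_j=(\hat D+v_j)^{-1}x_j$, and use $2\tau\|\hat DZ\|_*\le\tau^2\operatorname{tr}\hat D+\operatorname{tr}(Z^T\hat DZ)$.

By (9), the two bounds in (11) differ by $\frac12\sum_jr_j^T(\hat D+v_j)^{-1}r_j$, where
$$r_j=x_j-(\hat D+v_j)\hat y_j=(v_j-v_0)(y_j-\hat y_j).$$
This vector is zero for plain frames and has norm $O(t)$ for vertex frames. The inverses are uniformly bounded because $d_k+v_*>0$. So the two bounds differ by $O(t^2\nu)$.

Since $x_j=\tilde x_j+(v_j-v_0)y_j$, the lower bound in (11) equals
$$\tau^2\operatorname{tr}f(\Gamma)+\frac12\sum_{\text{vertices }j}(v_j-v_0)\big(\|y_j\|^2-\|y_j-\hat y_j\|^2\big).$$
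The terms containing $\|y_j-\hat y_j\|^2$ total $O(t^2\nu)$. Now substitute (10). Its linear term contributes $\frac12y_j^T(D+v_0)y_j$ for vertex $j$. Adding $\frac12(v_j-v_0)\|y_j\|^2$ gives
$$\tfrac12x_j^T(D+v_j)^{-1}x_j=g_0(v_j)+\frac{t\mu}{2(d_1+v_j)}.$$

Finally, expand $H_{ii'}^2$ over ordered pairs $(j,j')$ of vertices. Distinct nonadjacent vertices share no pixel and contribute nothing. The two orderings of an edge together contribute $t$ times the first sum in $Q$. A pair $j=j'$ contributes $3t\psi(v_j)+O(t^2)$, for a continuous function $\psi$ that is the same at every vertex and does not involve $\mu$. Distributing each vertex term of order $t$ among its three edges proves the lemma. ∎

**Lemma 8.** *There is $\tau_0$ such that, for all $\tau\ge\tau_0$ and $R,\eta>0$, the following holds for all sufficiently large $N$. Consider any instance with $q$ plain frames, each of norm at most $R$, whose other frames have loss $\rho$. Replace each plain frame $z$ by the $N$ frames*
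$$\big(z/\sqrt N,\ \beta\pi_j\big),\qquad j=1,\dots,N,$$
*with loss $\rho$. Here $\pi_j$ is column $j$ of $\Pi=I_N-\mathbf 1\mathbf 1^T/N$, placed on $N$ new pixels reserved for $z$. Then the optimal value changes by $\sum_zC_z$, up to an error of at most $\eta q$, where*
$$C_z=N\phi(S)-\frac{\|z\|^2}{2v_0},\qquad S=\beta^2+\frac{\|z\|^2-\beta^2}N.$$

**Proof.** Each new frame has squared norm $S$. For $0\le\delta\le S$, put
$$\mathcal E(\delta)=\phi(S)-\phi(S-\delta)-\frac{\delta}{2v_0}.$$
If the new frames have squared residuals $S-\delta_j$, their total loss is
$$N\phi(S)-\frac1{2v_0}\sum_j\delta_j-\sum_j\mathcal E(\delta_j). \tag{12}$$
Put $\ell=2\phi(\beta^2)/\beta^2$. For large $N$, concavity gives $\mathcal E(\delta)\le\delta\phi(S)/S\le\ell\delta$. Since the concave function $\phi$ is differentiable at $\beta^2$, there is also $h>0$, independent of $N$, such that $|\mathcal E(\delta)|\le\eta\delta/(3R^2)$ for $\delta\le h$ and all large $N$.

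*Upper bound.* Take an optimum of the old instance satisfying (7). Replace the background $b$ of each plain frame $z$ by $N$ copies of $(b/\sqrt N,0)$. The nuclear norm is unchanged, and $\delta_j=(\|z\|^2-\|z-b\|^2)/N$. So (12) is at most $C_z+\|z-b\|^2/(2v_0)+\eta$.

*Lower bound.* Take an optimum $B'$ of the new instance satisfying (7), so that all $\delta_j\ge0$. For the group replacing $z$, let $b$ be $N^{-1/2}$ times the sum of its background columns, restricted to the old pixels. Let $M$ be the block of $B'$ on this group's frames and new pixels. Put
$$\kappa_z=\|M\Pi\|_*,\qquad a=M\mathbf 1/\sqrt N.$$
The vectors $b$, together with the other columns restricted to the old pixels, form a candidate $B$ for the old instance. Rotate the columns of each group to separate the direction $\mathbf 1$ from its complement, and keep only the diagonal blocks. This gives
$$\|B'\|_*\ge\|B\|_*+\sum_z\kappa_z. \tag{13}$$

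Fix a group and write $\kappa=\kappa_z$. Its squared residuals sum to at least $\|z-b\|^2+\|\beta\Pi-M\Pi\|_F^2+\|a\|^2$. Hence
$$0\le\sum_j\delta_j\le\|z\|^2-\|z-b\|^2-\|a\|^2+2\beta\kappa. \tag{14}$$
We claim that
$$\sum_j\mathcal E(\delta_j)\le4\ell\beta\kappa+\eta. \tag{15}$$
If $\beta\kappa\ge R^2$, then $\sum_j\delta_j\le3\beta\kappa$, and (15) follows. Otherwise, (14) gives $\sum_j\delta_j\le3R^2$ and $\|a\|^2\le3R^2$. Expanding the residual of a single frame,
$$\delta_j\le\frac{R^2}N+2\beta\langle\pi_j,M_{:j}\rangle\le2\beta|(\Pi M\Pi)_{jj}|+\frac{R^2}N+\frac{2\sqrt3\beta R}{\sqrt N}.$$
For large $N$, every $\delta_j>h$ is therefore at most $4\beta|(\Pi M\Pi)_{jj}|$. Since $\sum_j|(\Pi M\Pi)_{jj}|\le\kappa$, these indices contribute at most $4\ell\beta\kappa$ to (15). The other indices contribute at most $\eta$, which proves the claim.

By (12), (14) and (15), the loss of the group is at least
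$$C_z+\frac{\|z-b\|^2}{2v_0}-\Big(\frac\beta{v_0}+4\ell\beta\Big)\kappa-\eta.$$
Restriction to the old pixels does not increase the losses of the other frames. So (13) finishes the proof with $\tau_0=\beta/v_0+4\ell\beta$. ∎

**Proof of Theorem 4.** Max-Cut is APX-hard on cubic graphs (Alimonti and Kann, 2000). Their maximum cut is at least $3\nu/4$, so there is $\eta_0>0$ such that estimating it to within $\eta_0\nu$ is NP-hard.

Use the instance constructed above. Since $v_-\ne v_+$, we can choose $\mu$ so that $Q(v_-,v_-)=Q(v_+,v_+)=:Q_0$. By Lemma 6,
$$Q(v_-,v_+)=Q_0-\chi/2.$$
Restricting to $v\in\{v_-,v_+\}^\nu$ and applying Lemma 7, we find that the optimum is at most
$$C\nu-\tfrac12t\chi\cdot\mathrm{maxcut}+O(t^2\nu), \tag{16}$$
where $C=\tau^2\big(\frac52f(\lambda_1)+\frac32f(\lambda_2)\big)+\min g+\frac32tQ_0$ does not depend on the graph.

For a matching lower bound, fix $\eta>0$. Take any $v\in[0,\infty]^\nu$, and put $\bar v_j=\max\{v_j,v_*\}$. Since $V(v)\ge V(\bar v)$, the objective is at least
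$$\tau^2\operatorname{tr}f(\Lambda)+\sum_j\big(c(v_j)+g_0(\bar v_j)\big)+t\sum_{\text{edges }jj'}Q(\bar v_j,\bar v_{j'})-O(t^2\nu). \tag{17}$$
Choose disjoint open neighborhoods of $v_-$ and $v_+$ in $[v_*,\infty]$, so small that rounding both arguments to $v_\pm$ changes $Q$ by at most $\eta$. When $v_j$ lies outside them, the term $c(v_j)+g_0(\bar v_j)$ exceeds $\min g$ by a fixed positive amount. This follows from lower semicontinuity and the choice of $v_*$.

The function $Q$ is bounded and every vertex has degree three. So for small $t$, moving such a coordinate to $v_-$ decreases (17). Rounding the remaining coordinates to $v_\pm$ increases (17) by at most $\eta t$ per edge. Together with (16), this shows that for a sufficiently large integer $\tau\ge\tau_0$, the optimum is within $2\eta t\nu$ of
$$C\nu-\tfrac12t\chi\cdot\mathrm{maxcut}.$$

Fix this $\tau$. By Lemma 8, the $4\nu$ plain frames can be removed with a further error of at most $\eta t\nu$, after changing the constant $C$. The number $N$ does not depend on the graph. The resulting matrix has $O(\nu)$ nonzero entries, drawn from a fixed finite set of reals. Translating $B$ shows that
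$$|\mathrm{OPT}_\rho(X)-\mathrm{OPT}_\rho(X')|\le\tau\|X-X'\|_*.$$
We may therefore replace these reals by fixed rationals, with a further error of at most $\eta t\nu$.

We have constructed, in polynomial time, a rational matrix $X$ with
$$\big|\mathrm{OPT}_\rho(X)-C\nu+\tfrac12t\chi\cdot\mathrm{maxcut}\big|\le4\eta t\nu.$$
Take $\eta=\chi\eta_0/32$. All constants now depend only on $\rho$, so rational approximations of them can be built into the reduction. Since $\mathrm{OPT}_\rho(X)=O(\nu)$, approximating it within a factor $1+\varepsilon_\rho$, for sufficiently small $\varepsilon_\rho>0$, determines the maximum cut to within $\eta_0\nu$. ∎
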